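# The Optimal Number of Risk-Averse Calls for Chance Constrained Linear Assignment on Random Instances

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chance constrained linear assignment with independent Gaussian payoffs can be solved by repeated calls to a risk-averse assignment solver. We determine how many calls are needed on the random instances of Yang and Chakraborty, whose means and variances are independent and uniform, as the number n of robots grows at a fixed confidence level in (1/2, 1). We consider methods that are correct on every instance and learn only the total mean and variance from each call. With probability tending to one, every such method makes at least c\* ln n − O(ln ln n) calls, where c\* = 3/(4 ln(2+√3)) ≈ 0.569. We give one that makes at most c\* ln n + O(ln ln n) calls. In the same model, and again with probability tending to one, the exact algorithm of Yang and Chakraborty makes at least n^{3/4} calls and its heuristic first stage makes (3/8) log₂ n + O(ln ln n). The relative payoff error of that stage has order n^{−2/3}.**

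## I. INTRODUCTION

A robot team must often commit to an allocation of tasks before the payoffs are known. The chance constrained linear assignment problem (CC-LAP) asks for a guarantee in this situation: *Given n robots, n tasks and independent Gaussian payoffs, find the one-to-one assignment whose total payoff exceeds the largest possible value with probability p.* The related risk-averse problem (RA-LAP) maximizes the mean minus a multiple of the variance, and is an ordinary assignment problem. For a suitable multiplier, its solution also solves CC-LAP.

Yang and Chakraborty [1] search for this multiplier in two stages. A fixed-point iteration bounds it from above, and all risk-averse solutions below the bound are then enumerated. On instances with uniformly random means and variances, they observe far fewer solver calls than the full enumeration of [2], [3] needs. They also observe that the first stage alone takes about three calls and is almost optimal. They leave open both a bound on the number of calls and the reason for this accuracy.

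The goal of this paper is to find how far the number of calls can be reduced on those instances. We study *exact methods*, which are correct on every input and see only the total mean and variance returned by each call. The enumeration algorithms of [1]–[3] are of this kind. Fix $1/2<p<1$ and put
$$c^*=\frac{3}{4\ln(2+\sqrt3)}\approx0.569 .$$
The following statements hold with probability tending to one as $n\to\infty$.

1) Every exact method makes at least $c^*\ln n-O(\ln\ln n)$ calls (Theorem 1).
2) An explicit exact method makes at most $c^*\ln n+O(\ln\ln n)$ calls. It finds the optimum within $O(\ln\ln n)$ calls and uses the others to certify it (Theorem 2).
3) The algorithm of [1] makes at least $n^{3/4}$ calls. Its first stage makes $\frac38\log_2n+O(\ln\ln n)$ calls, about $0.541\ln n$, and has relative payoff error of order $n^{-2/3}$ (Theorem 3).

Asymptotically, a certified optimum therefore costs only about 5% more calls than the heuristic first stage.

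The main step is a local law. Around the random optimal multiplier, the variance of the risk-averse solution follows a power law down to relative distances of about $n^{-3/4}$. The exponent of this power law forces the calls of a certificate to approach the optimal multiplier geometrically from both sides, with ratio asymptotically at most $7+4\sqrt3$.

### A. Other Related Work

The reduction to a parametric linear problem goes back at least to [4], and the enumeration procedure to [5]. Pruning parameter intervals by bounds computed from their endpoints is used for routing in [6].

In the worst case there can be $n^{\Omega(\log n)}$ risk-averse solutions [7]. On the random instances considered here, the bound of [8] on Pareto optima gives $O(n^4)$ in expectation. For a uniformly random planar projection of the assignment polytope, [9] bounds the expected number of vertices between a constant and $O(n^{3/2})$. We know of no published subpolynomial upper bound, or growing lower bound, on the number of calls in the model of [1].

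Several tools come from earlier work.

- The spanning tree formed by optimal assignments with one line of the matrix deleted is studied in [10]. Laws for such trees and their dual potentials, based on the matrix-tree theorem, appear in [11], [12]. We derive the version we need in Lemma 3.
- Numerical work [13] indicates that nearly tied matchings differ in about $\sqrt n$ edges, which is the scale found in Lemma 4.
- Lemma 2 uses the expansion argument of [14].
- Lemma 6 adapts the relation between covariance and overlap known for Gaussian disorder [15].
- The first phase of our algorithm resembles interpolation search [16].

We also use Walkup's theorem [17]: with independent uniform costs on $[0,1]$, the expected minimum assignment cost is at most 3.

## II. FORMULATIONS OF THE PROBLEM AND OF THE CALL MODEL

We write w.h.p. for "with probability tending to one". A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Throughout, $n$ is sufficiently large.

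### A. Chance Constrained Assignment with Random Data

The payoff of robot $i$ for task $j$ has mean $\mu_{ij}$ and variance $\sigma_{ij}^2$. In a *random instance* these numbers are independent and uniform on fixed ranges $(0,\bar\mu)$ and $(0,\bar\sigma^2)$. The experiments of [1] use $\bar\mu=100$ and $\bar\sigma^2=20$.

Put $\alpha_{ij}=1-\mu_{ij}/\bar\mu$ and $\beta_{ij}=\sigma_{ij}^2/\bar\sigma^2$, which are independent and uniform on $[0,1]$. Let $A(\pi)$ and $B(\pi)$ be their totals over an assignment $\pi$. The payoff that $\pi$ guarantees with probability $p$ is $\bar\mu(n-\Phi(\pi))$, where
$$\Phi(\pi)=A(\pi)+C\sqrt{B(\pi)},\qquad C=\sqrt2\,\mathrm{erf}^{-1}(2p-1)\,\bar\sigma/\bar\mu>0 .$$
Thus CC-LAP asks for $\mathrm{OPT}=\min_\pi\Phi(\pi)$. Implied constants may depend on $C$.

### B. Risk-Averse Calls

After rescaling the multiplier, RA-LAP becomes
$$G(\lambda)=\min_\pi\,[A(\pi)+\lambda B(\pi)] .$$
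A *call* at $\lambda\ge0$ returns the totals $(A_\lambda,B_\lambda)$ of a minimizer, with ties broken toward smaller $B$. A call at $\infty$ minimizes $B$ and then $A$. The function $G$ is concave and nondecreasing, $A_\lambda$ is nondecreasing, and $B_\lambda$ is nonincreasing. The jumps of $B_\lambda$ are the *breakpoints*.

An *exact method* knows $n$ and $C$ and accesses the instance only through these pairs. It must output OPT on every $n\times n$ instance with real $\alpha_{ij}$ and nonnegative $\beta_{ij}$. It may be randomized but may not err. The assignment itself is obtained from the call that attained OPT.

The first stage of [1] starts at $\lambda_0=0$ and iterates
$$\lambda_{k+1}=C/\sqrt{B_{\lambda_k}}\tag{1}$$
until it reaches a fixed point $\tilde\lambda$. The second stage *enumerates* $[0,\tilde\lambda]$. To enumerate an interval, one calls the parameter at which its two endpoint solutions tie, and recurses if the answer is new. An interval with $N$ breakpoints takes $O(N+1)$ calls [1], [5].

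### C. Connection between Calls and Certificates

Since $C\sqrt B=\inf_{\lambda>0}[\lambda B+C^2/(4\lambda)]$, we have
$$\mathrm{OPT}=\inf_{\lambda>0}H(\lambda),\qquad H(\lambda)=G(\lambda)+\frac{C^2}{4\lambda}.\tag{2}$$
Let $A'+\lambda B'$ be the chord of $G$ over an interval. We call the interval *certified* if $A'+\lambda B'+C^2/(4\lambda)\ge\mathrm{OPT}$ throughout it.

*Lemma 1:* A run of an exact method with fewer than $n$ calls makes a call in the interior of every uncertified interval.

*Proof:* Suppose that the run misses one. Its chord satisfies $B'\ge0$ and $A'+C\sqrt{B'}<\mathrm{OPT}$. By concavity, $A'+\lambda B'\ge G(\lambda)$ outside the interior of the interval. Increase $A'$ and $B'$ slightly, keeping $A'+C\sqrt{B'}<\mathrm{OPT}$.

Form an instance whose first row lists this pair and all pairs returned in the run, with repetitions. Make all other rows zero. Every call of the run has the same answer on this instance, but the optimum is smaller. So the method errs on one of the two instances. ■

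## III. LOCAL BEHAVIOR OF THE RISK-AVERSE SOLUTION

### A. Scale Invariance

Write $x=\ln\lambda$. For each matrix entry $e$ define
$$w_e(x)=\lambda^{1/2}\beta_e+\lambda^{-1/2}\alpha_e,\qquad z_e(x)=\lambda^{1/2}\beta_e-\lambda^{-1/2}\alpha_e=2w_e'(x).$$
Let $\pi_x$ be the risk-averse solution, and put
$$a(x)=\lambda^{-1/2}A_\lambda,\quad b(x)=\lambda^{1/2}B_\lambda,\quad g=a+b,\quad Z=b-a .$$
Then $g(x)$ is the optimal value for the costs $w(x)$, and $Z$ is twice its right derivative. So $g$ determines $a$, $b$, $Z$ and the breakpoints.

Let $I=(-0.8\ln n,\,0.8\ln n)$ and $w_0=n^{-0.4}$. The *capped costs* are $\min(w_e(x),w_0)$.

*Lemma 2:* There is an event $\mathcal G$, failing with negligible probability, on which the following holds for all $x\in I$: the capped and original costs have the same optimal assignments, and these use only entries below $w_0$.

Consequently, for open intervals $J,\,J+s\subseteq I$, the laws of $(g(x))_{x\in J}$ and $(g(x+s))_{x\in J}$ are at negligible total variation distance.

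*Proof:* For $x\in I$, the triangle $\{\alpha,\beta\ge0:\ w(x)<w_0\}$ lies in the unit square. So the entries with $w_e(x)\le n^{-0.45}$ form a random bipartite graph with edge probability $n^{-0.9}/2$. The probability that some $k\le\lceil n/4\rceil$ vertices on one side have at most $2k$ neighbors is at most
$$2\sum_{k\ge1}\bigl(n^3\exp(-n^{0.1}/6)\bigr)^k ,$$
which is negligible. Let $\mathcal G$ be the event that this happens for no integer $x\in I$.

For any $x\in I$, call an entry cheap if $w_e(x)\le2n^{-0.45}$. On $\mathcal G$, every $k\ge1$ rows or columns have more than $\min(2k,n/2)$ cheap neighbors. Suppose that an assignment $\pi$ gives row $i$ an entry of capped cost $w_0$. Draw an arc $r\to r'$ when $(r,\pi(r'))$ is cheap. Expanding forward and backward from $i$ gives a directed cycle through $i$ of length $O(\ln n)$. Reassigning along it saves at least $w_0-O(n^{-0.45}\ln n)>0$. Hence capped optima use only entries below $w_0$, which proves the first claim.

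The map $(\alpha,\beta)\mapsto(\alpha\exp(-s/2),\,\beta\exp(s/2))$ preserves area and carries the triangle of $x+s$ onto that of $x$. The capped cost processes on $J$ and $J+s$ therefore have the same law, and the second claim follows. ■

We refer to the second claim as *stationarity*. Since $g$ and $Z$ are polynomially bounded on $I$, it applies to their moments with negligible error.

### B. Ties between Assignments

In this subsection the matrix $w$ has independent entries with density $f(s)=s$ on $[0,\sqrt2]$ and distribution function $F$. Below $w_0$, this is the density of $w_e(x)$ for every $x\in I$.

We define a *tie measure* $\nu$. For an unordered pair of distinct assignments $\pi,\pi'$, parametrize the hyperplane $w(\pi)=w(\pi')$ by omitting one entry of $\pi\triangle\pi'$. The resulting Lebesgue measure does not depend on which entry is omitted. Give it the density $\prod_ef(w_e)$, taken over all entries, and restrict it to the set where both assignments are optimal. Then $\nu$ is the sum of these measures over all pairs. It is invariant under row permutations.

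Let $\ell$ be the number of rows in which the pair differs, and let $W_r=\sum_{e\in\pi\triangle\pi'}w_e^r$.

To describe $\nu$, let $c_j$ be the least cost of assigning rows $1,\dots,n-1$ to the columns other than $j$. Put $v_j=c_n-c_j$. For $j\ne k$ define
$$K_{jk}(v)=\int f(u+v_j)f(u+v_k)\prod_{m\ne j,k}\bigl(1-F(u+v_m)\bigr)\,du ,\tag{3}$$
and set $K_{jj}=0$. Let $L$ be the Laplacian of these weights and $\tau$ the total weight of their spanning trees. For an independent row $\xi$, let $q_j(v)$ be the probability that $\xi_m-v_m$ is smallest at $m=j$.

*Lemma 3:* Almost surely each row $i<n$ attains $\min_j(w_{ij}-v_j)$ on exactly one pair $e_i$ of columns, and these pairs form a spanning tree $T$ on the columns. The joint density of $(v,e_1,\dots,e_{n-1})$ is $\prod_iK_{e_i}(v)$. The vector $q(v)$ is uniform on the probability simplex.

*Proof:* Consider the transportation problem with supply 1 at each row $i<n$ and demand $(n-1)/n$ at each column. The support of a basic optimum is a forest whose components balance supply and demand. Since $\gcd(n-1,n)=1$, it is connected and has $2n-2$ edges. Every row has degree at least two, hence exactly two.

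Optimal duals satisfy $u_i+v'_j\le w_{ij}$. Almost surely equality holds only on the support. For any such dual pair, an assignment avoiding column $j$ costs at least $\sum u_i+\sum v'_m-v'_j$. This is attained exactly when every row takes the endpoint of its pair farther from $j$ in the tree. Hence $v'=v$ after normalizing $v'_n=0$.

For a fixed labeled tree, the change of variables from its $2n-2$ entries to $(u,v)$ is unimodular. Integrating out the other entries and each $u_i$ gives the stated density. In particular, $v$ has density $(n-1)!\,\tau(v)$.

The vector $q$ is the gradient of the convex function $\mathbb E\max_j(v_j-\xi_j)$, whose Hessian is the continuous matrix $L$. By the matrix-tree theorem, the map $(v_j)_{j<n}\mapsto(q_j)_{j<n}$ has Jacobian $\tau$. By convexity it is injective where $\tau>0$. So $q$ has density $(n-1)!$ on a subset of the simplex, and this subset must have full measure. ■

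Let $Q$ be the part of $\nu$ in which the pair differs in row $n$. Omitting an entry of row $n$ in the parametrization gives the following description of $Q$. The first $n-1$ rows have their usual law. Row $n$ attains $\min_m(w_{nm}-v_m)=u$ at two columns $j<k$, weighted by the integrand of (3). The two assignments differ in row $n$ and along the path from $j$ to $k$ in $T$, so $\ell=\mathrm{dist}_T(j,k)+1$.

We will also use the monotonicity
$$K_{jk}\ge K_{jk'}\quad\text{if }v_k\ge v_{k'}\text{ and }j\notin\{k,k'\}.\tag{4}$$
It holds because $f(s)(1-F(s'))\ge f(s')(1-F(s))$ for $s\ge s'$.

*Lemma 4:* We have
$$\int W_2\,d\nu=O(n^{1/2}),\quad\int W_6\,d\nu=O(n^{-3/2}),\quad\int d\nu=O(n),\quad\int\ell^2d\nu=O(n^2).$$

*Proof:* Call $v$ *typical* if $n^{-6}\le q_j\le6(\ln n)/n$ for all $j$ and $\sum q_j^2\le3/n$. This fails with probability $O(n^{-4})$. For the first condition, use $\mathbb P(q_j>s)=(1-s)^{n-1}$. For the second, write $q_j=E_j/\sum E_m$ with independent exponential variables, and apply eighth-moment bounds to $\sum E_m$ and $\sum E_m^2$.

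*Step 1: the entries.* Given $v$, put
$$U_j=\min_{m\ne j}(\xi_m-v_m),\quad\theta_j=(v_j+U_j)_+,\quad D_j=\sum_kK_{jk},\quad D=\sum_jD_j .$$
Then $q_j=\mathbb EF(\theta_j)$ and $D_j=\mathbb Ef(\theta_j)$. Since $f\le\sqrt{2F}$, every $v$ satisfies
$$\sum_jD_j^2\le2,\qquad D\le\sqrt{2n}.\tag{5}$$

Let $v$ be typical, and choose $u_0$ with $\prod_m(1-F(u_0+v_m))=1/2$. Then $F(u_0+v_m)\le2q_m$ and $\sum_mF(u_0+v_m)\ge1/2$. The first inequality gives $u_0+v_m\le2\sqrt{q_m}$. By Cauchy–Schwarz, the two together show that $u_0+v_m>0$ for at least $n/48$ indices. Therefore
$$\mathbb P(U_j>u_0+s)\le\exp(-ns^2/100)\qquad(s\ge0).\tag{6}$$

By row symmetry, $\int W_r\,d\nu=n\sum_j\mathbb E[\theta_j^rf(\theta_j)]$, where the expectation now includes $v$. For typical $v$, (6) bounds each conditional expectation by $O((q_j+1/n)^{(r+1)/2})$, which has mean $O(n^{-(r+1)/2})$. Atypical $v$ contribute $O(n^{-2})$ in total. This proves the first two bounds.

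*Step 2: mixing.* Let $v$ be typical. Put $u_1=u_0+40\sqrt{(\ln n)/n}$ and $s_1=50\sqrt{(\ln n)/n}$. For every $j$ we have $u_1+v_j\le s_1$ and $\mathbb P(U_j>u_1)\le n^{-16}$. Since $f\ge2F/s_1$ below $s_1$,
$$D_j\ge2(q_j-n^{-16})/s_1\ge q_j/s_1 .$$
Since $f/(1-F)\le2s_1$ below $s_1$, splitting (3) at $u_1$ gives
$$K_{jk}\le2s_1q_j+\sqrt2\,n^{-16}\le3s_1q_j .$$
The reversible chain $P_{jk}=K_{jk}/D_j$ therefore has $P_{jk}\le M/n$, where $M=7500\ln n$. Its stationary law is $\rho_j=D_j/D\le M/n$.

In each row of $P$, the $\lfloor n/(2M)\rfloor$ columns with largest $v$ carry mass at most $1/2$. Some other column thus has mass at least $1/(2n)$. By (4), so does each of these top columns, apart from the diagonal entry. Any two rows consequently share mass at least $1/(5M)$, and
$$|P^m_{jk}-\rho_k|\le\min\{M/n,\ (1-1/(5M))^m\}\qquad(m\ge1).\tag{7}$$
This is at most $n^{-4}$ when $m\ge t:=\lceil20M\ln n\rceil$.

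*Step 3: short cycles are rare.* Let $S_{jk}=K_{jk}/\sqrt{D_jD_k}$ and $\phi=\sqrt\rho$, and put
$$Y=(\mathrm{Id}-S+\phi\phi^{\mathsf T})^{-1}=\mathrm{Id}+\sum_{m\ge1}(S^m-\phi\phi^{\mathsf T}).$$
The square of the $(j,k)$ entry of $S^m-\phi\phi^{\mathsf T}$ is $(P^m_{jk}-\rho_k)(P^m_{kj}-\rho_j)$. By (7), the entries of $Y-\mathrm{Id}$ are $O(tM/n)$. For a set $X$ of at most $\sqrt n$ columns, $Y_X-\mathrm{Id}$ thus has trace and Frobenius norm $o(1)$, where the subscript denotes a principal submatrix. So $\det Y_X=1+o(1)$ and $\|Y_X^{-1}\|=1+o(1)$.

By the matrix-tree theorem, the nonzero eigenvalues of $\mathrm{Id}-S$ have product $\tau D/\prod_jD_j$. The matrix $\mathrm{Id}-S+s\phi\phi^{\mathsf T}$ has inverse $Y+(1/s-1)\phi\phi^{\mathsf T}$. Apply Jacobi's complementary minor identity to it and let $s\to0$. This gives
$$\frac{\det L_{X^c}}{\tau}=\frac{D\,\det Y_X\;\phi_X^{\mathsf T}Y_X^{-1}\phi_X}{\prod_{j\in X}D_j}\le\frac{2\sum_{j\in X}D_j}{\prod_{j\in X}D_j}.$$

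Given $v$, a path with vertex set $X$ lies in $T$ with probability equal to its weight times $\det L_{X^c}/\tau$. Close the path with the pair of row $n$, and sum over paths, each of which has two orderings. Writing $Q_v$ for $Q$ given $v$, we obtain
$$Q_v(\ell=m)\le m\sum_jD_jP^m_{jj}\qquad(2\le m\le\sqrt n).$$
Let $\chi=\sum\rho_j^2\ge1/n$. The sum on the right is at most $DM/n$, and at most $2D\chi$ when $m\ge t$. The total mass of $Q_v$ is $D/2$. Splitting at $m=\chi^{-1/2}$ gives
$$\int\ell^{-1}dQ_v\le tDM/n+3D\sqrt\chi=O(1),$$
because $D\sqrt\chi\le\sqrt2$ by (5). Atypical $v$ contribute $o(1)$. Hence $\int d\nu=n\int\ell^{-1}dQ=O(n)$.

*Step 4: long cycles are rare.* By Lemma 3 and row symmetry, every function $\varphi$ satisfies
$$\int\varphi(\ell)\,d\nu=\int\sum_U\varphi(\ell(U))\prod_{e\in U}K_e(v)\,dv .$$
Here $U$ ranges over connected loopless multigraphs on the columns with edges labeled $1,\dots,n$, and $\ell(U)$ is the length of the unique cycle. Fix $v$ and count each graph with both orientations of its cycle.

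Choose two nonadjacent vertices of the cycle, and name them $k,k'$ with $v_k\ge v_{k'}$. There are at least $\ell(\ell-3)/2$ choices. Redirect the cycle edge entering $k'$ so that it enters $k$. The new graph is connected and has an oriented cycle. By (4), its weight is no smaller.

The operation can be reversed from the new graph and $k'$. Indeed, $k$ is the cycle vertex nearest to $k'$, and the changed edge is the cycle edge entering $k$. Each graph thus arises at most $n$ times, so $\int\ell(\ell-3)\,d\nu\le2n\int d\nu$. Since $\ell\le n$, the last bound follows. ■

### C. Fluctuations of the Total Variance

We return to the random instance. At a breakpoint $x$, let $W_2(x)$ be the sum of $w_e(x)^2$ over the entries that enter or leave the solution.

*Lemma 5:* Let $J\subseteq I$ be an interval. With sums taken over the breakpoints in $J$,
$$\mathbb E\Bigl[1_{\mathcal G}\sum_x1\Bigr]=O(n^{3/4}|J|),\qquad\mathbb E\Bigl[1_{\mathcal G}\sum_xW_2(x)\Bigr]=O(n^{1/4}|J|).$$

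*Proof:* Fix distinct assignments $\pi,\pi'$ and $e\in\pi\setminus\pi'$. The difference $\Delta(x)$ of their costs almost surely has at most one zero. Holding the other data fixed, change variables from $\alpha_e$ to the position $x$ of this zero. The Jacobian is $\lambda^{1/2}|\Delta'(x)|$, and $\lambda^{1/2}$ is the joint density of $(w_e(x),\beta_e)$ on its support.

This gives the Kac–Rice formula. The expected sum over zeros is an integral over $x\in J$ and over the tie hyperplane, with the density of $w(x)$ and the extra factor $\mathbb E(|\Delta'(x)|\mid w(x))$.

On $\mathcal G$ we need only count ties in which both assignments use entries below $w_0$ and are optimal for the capped costs. This condition depends only on the capped matrix, so the density of $w_e(x)$ may be replaced by $f$. It also implies optimality without the cap, so the measure is dominated by $\nu$.

Given $w(x)$, the relevant $z_e(x)$ are independent and uniform on $[-w_e,w_e]$. The extra factor is therefore at most $W_2^{1/2}$. Summing over pairs bounds the two expectations by $|J|\int W_2^{1/2}d\nu$ and $|J|\int W_2^{3/2}d\nu$. Hölder's inequality gives $W_2^{3/2}\le2\ell\,W_6^{1/2}$. Both claims now follow from Cauchy–Schwarz and Lemma 4. ■

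The next lemma converts this bound on changed entries into concentration over short intervals.

*Lemma 6:* For $x,\,x+h\in I$ with $h\ge n^{-3/4}$, we have $\mathbb EZ(x)^2=O(n^{1/5})$ and
$$\mathbb E\bigl(a(x+h)-a(x)\bigr)^2+\mathbb E\bigl(b(x+h)-b(x)\bigr)^2=O\bigl(n^{1/4}h\max(1,h)\bigr).$$

*Proof:* By the triangle inequality in $L^2$ and stationarity, we may take $h\le1$ and $x=0$. We omit negligible errors.

Condition on $w=w(0)$, which determines $\pi_0$. The variables $z_e=z_e(0)$ are then independent and uniform on $[-r_e,r_e]$, where $r_e=\min(w_e,2-w_e)$. Put $\eta_e=(r_e^2-z_e^2)/2\ge0$. Integration by parts gives $\mathbb E[z_e\varphi]=\mathbb E[\eta_e\,\partial\varphi/\partial z_e]$ for Lipschitz $\varphi$.

We have $Z(0)=\sum_{e\in\pi_0}z_e$ and $w_e(h)=w_e\cosh(h/2)+z_e\sinh(h/2)$. Hence
$$\Sigma:=\mathbb EZ(0)^2=\mathbb E\sum_{e\in\pi_0}\eta_e,\qquad\mathbb E[Z(0)g(h)]=\sinh(h/2)\;\mathbb E\!\!\sum_{e\in\pi_0\cap\pi_h}\!\!\eta_e ,\tag{8}$$
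and $\mathbb E[Z(0)g(0)]=0$. Lemma 2 gives $\Sigma\le nw_0^2=n^{1/5}$.

Let $\delta=\mathbb E\sum_{e\in\pi_0\setminus\pi_h}\eta_e$. Each entry in this sum leaves the solution at some breakpoint $s\in(0,h]$, and $\eta_e\le2\alpha_e\beta_e\le w_e(s)^2$. Lemma 5 gives $\delta=O(n^{1/4}h)$. Since $Z=2g'$, (8) yields
$$\int_0^h\mathbb E[Z(0)Z(s)]\,ds=2\sinh(h/2)(\Sigma-\delta)\ge h(\Sigma-\delta).$$

Put $\omega(s)=\mathbb E(Z(s)-Z(0))^2$. Stationarity gives $\mathbb EZ(s)^2=\Sigma$, so $\int_0^h\omega\le2h\delta$. It also gives $\omega(h)\le2\omega(s)+2\omega(h-s)$. Averaging over $s\in[0,h]$, we get $\omega(h)\le8\delta$.

Finally, $\mathbb E(g(h)-g(0))^2\le h^2\Sigma$, and $a,b=(g\mp Z)/2$. ■

From now on let
$$\kappa=(\ln\ln n)^{1/3},\quad\varepsilon=\kappa n^{-3/4},\quad\Lambda=[n^{-0.6},n^{-0.1}],\quad y_0=-\tfrac13\ln n,\quad\gamma=b(y_0).$$

*Lemma 7:* Fix $c>0$. Then $\mathbb E\gamma=O(\sqrt n)$, and the following hold w.h.p.

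(i) We have $\sqrt n/5\le\gamma\le\kappa\sqrt n$. Uniformly on $\Lambda$, $A_\lambda\sim\gamma\lambda^{1/2}$ and $B_\lambda\sim\gamma\lambda^{-1/2}$.

(ii) Let $\lambda_c\in\Lambda$ be any solution of $\lambda\sqrt{B_\lambda}=c$. For all $\lambda\in\Lambda$, with $u=\ln(\lambda/\lambda_c)$,
$$\Bigl|\ln\frac{B_\lambda}{B_{\lambda_c}}+\frac u2\Bigr|\le48\bigl(\varepsilon+\varepsilon^{1/4}|u|^{3/4}\bigr).\tag{9}$$
At most $\ln\ln n$ breakpoints have $|u|\le\kappa\varepsilon$.

(iii) The interval $[n^{-0.6},n^{-0.4}]$ contains at least $n^{3/4}$ breakpoints.

*Proof:* Call $y$ *regular* if three conditions hold:

- $a(y)$ and $b(y)$ are at least $\sqrt n/5$.
- $|b(y\pm i^4\varepsilon)-b(y)|\le i^3\varepsilon\sqrt n$ for all integers $i\ge1$ with $i^4\varepsilon\le0.4\ln n$, and likewise for $a$.
- At most $\kappa^3$ breakpoints lie within $\kappa\varepsilon$ of $y$.

Fix $y$ with $|y|\le0.35\ln n$. A union bound with the volume of a simplex gives
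$$\mathbb P\bigl(g(y)\le\sqrt n/2\bigr)\le n!\,(n/4)^n/(2n)!\le4^{-n}.$$
With the bound on $\mathbb EZ^2$, the first condition fails with probability $O(n^{-4/5})$. This part holds for every $y\in I$. By Lemma 6 and Chebyshev's inequality, the second fails with probability
$$O\Bigl(\kappa^{-1}\sum_ii^{-2}\max(1,i^4\varepsilon)\Bigr)=O(1/\kappa).$$
By Lemma 5 and Markov's inequality, the third fails with probability $O(1/\kappa)$. So $y$ is irregular with probability $O(1/\kappa)$.

At a regular $y$ we have $|\ln b(y\pm i^4\varepsilon)-\ln b(y)|\le10i^3\varepsilon$, since $i^3\varepsilon=o(1)$. Consecutive grid points are at most $4(i+1)^3\varepsilon$ apart, and $\ln b(x)-x/2$ is monotone. Hence
$$|\ln b(y+u)-\ln b(y)|\le48\bigl(\varepsilon+\varepsilon^{1/4}|u|^{3/4}\bigr)\qquad(|u|\le0.3\ln n).\tag{10}$$
The same holds for $a$.

For (i), the capped costs are at most $\sqrt{2V_e}$ for independent uniform variables $V_e$. Walkup's theorem and Cauchy–Schwarz give $\mathbb E\gamma\le\mathbb Eg(y_0)=O(\sqrt n)$. W.h.p. $y_0$ is regular, $\gamma\le\kappa\sqrt n$ and $|Z(y_0)|\le n^{1/4}$. Then (10) at $y_0$ gives (i).

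For (ii) we must show that the *random* point $\ln\lambda_c$ is regular. By (i), it lies in $J=[y_0-\sqrt\kappa,\,y_0+\sqrt\kappa]$. Put
$$\zeta(x)=\ln\bigl(\lambda\sqrt{B_\lambda}\bigr)=\tfrac34x+\tfrac12\ln b(x).$$
Let $p_0$ be the probability that some irregular $y\in J$ has $\zeta(y)=\ln c$. Let $R$ be the set of irregular points in $J+[0,1]$. By stationarity, for every $s\in[0,1]$,
$$p_0\le\mathbb P\bigl(\ln c+\tfrac34s\in\zeta(R)\bigr)+o(1),$$
uniformly in $s$. Between breakpoints $\zeta$ has slope one, so the Lebesgue measures satisfy $|\zeta(R)|\le|R|$. Integrating over $s$ gives
$$\tfrac34p_0\le\mathbb E|R|+o(1)=O(\kappa^{-1/2})+o(1).$$
Thus w.h.p. all solutions are regular, and (ii) follows from (10) and the third condition.

For (iii), pack intervals of length $\varepsilon$ into $[-0.6\ln n,\,-0.4\ln n]$. If $(y,y+\varepsilon]$ has no breakpoint, then $b(y+\varepsilon)-b(y)\ge\varepsilon b(y)/2$. By Lemma 6 and the lower bound on $b(y)$, this has probability $O(1/\kappa)$. So w.h.p. at least half of the intervals contain a breakpoint, and that is more than $n^{3/4}$ intervals. ■

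## IV. LOWER BOUND AND ALGORITHM

### A. The Lower Bound

Let $(A^*,B^*)$ be the totals of an optimal assignment, and put $\lambda^*=C/(2\sqrt{B^*})$. By (2), $\lambda^*$ minimizes $H$ and this assignment attains $G(\lambda^*)$. A concave kink cannot be a minimum of $H$, so $B_{\lambda^*}=B^*$. Let $r^*=7+4\sqrt3=(2+\sqrt3)^2$.

*Lemma 8:* W.h.p., Lemma 7(ii) holds with $\lambda_c=\lambda^*$, and
$$\lambda^*\sim(C/2)^{4/3}\gamma^{-2/3},\qquad\mathrm{OPT}\sim3\gamma\sqrt{\lambda^*}.\tag{11}$$
Moreover, every interval with endpoints $\lambda^*\exp(u)$ and $\lambda^*\exp(ru)$, where $r>1$, has the following properties.

(a) Suppose $\frac12\varepsilon\ln^8n\le|u|\le2\ln^{-2}n$. The interval is certified if $r\le r^*-1/\ln n$, and uncertified if $r=r^*+1/\ln n$.

(b) The interval is certified if $|u|\ge\frac12\sqrt\kappa\,\varepsilon$, $r\le5/4$ and $|ru|\le\ln5$.

*Proof:* We have $\lambda^*\ge C/(2\sqrt n)$. By Lemma 7(i),
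$$G(\lambda^*)\le H(n^{-1/3})=O(\gamma n^{-1/6})<G(n^{-0.1}).$$
So $\lambda^*\in\Lambda$, and Lemma 7 applies with $c=C/2$. Since $\mathrm{OPT}=A^*+2\lambda^*B^*$, part (i) gives (11).

Write $\lambda=\lambda^*(1+s)$ and define
$$\Gamma(s)=\frac{A^*+\lambda B^*-G(\lambda)}{\lambda^*B^*},\qquad\psi(s)=\frac{s^2}{1+s}.$$
Then $H-\mathrm{OPT}=\lambda^*B^*(\psi-\Gamma)$. An interval is certified exactly when the chord of $\Gamma$ over it is at most $\psi$. We have $\Gamma(0)=0$ and $\Gamma'(s)=1-B_\lambda/B^*$ almost everywhere. Integrating with (9) gives
$$\Gamma(s)=(\sqrt{1+s}-1)^2\bigl(1+O((\varepsilon/|s|)^{1/4})\bigr)\tag{12}$$
for $|s|\ge\varepsilon$ and $1/5\le1+s\le5$.

In case (a), up to factors $1+O(\ln^{-2}n)$, we have $\Gamma(s)=s^2/4$ and $\psi(s)=s^2$, and the endpoints in $s$ have ratio $r$. Up to such a factor, the largest ratio of the chord to $\psi$ is
$$\max_{1\le t\le r}\frac{(1+r)t-r}{4t^2}=\frac{(1+r)^2}{16r}.$$
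This function increases for $r>1$, equals one at $r^*$, and has positive derivative there. This proves (a).

In case (b), let $s$ be the inner endpoint and $s'$ the outer one. By (12),
$$\frac{\Gamma(s')}{\psi(s')}\le\frac5{(1+\sqrt5)^2}+o(1)<\frac12 .$$
As a function of $y=\ln(1+s)$, we have $\psi=4\sinh^2(y/2)$ and $d\ln\psi/d\ln|y|=y\coth(y/2)\le3$ for $|y|\le\ln5$. So $\psi(s')\le(5/4)^3\psi(s)<2\psi(s)$. Both $\Gamma$ and $\psi$ are nondecreasing away from zero. The chord is therefore at most $\Gamma(s')<\psi(s)$, the least value of $\psi$ on the interval. ■

*Theorem 1:* W.h.p. a random instance has the following property: every run of every exact method on it makes at least $c^*\ln n-O(\ln\ln n)$ calls.

*Proof:* Let $u_i=(r^*+1/\ln n)^i\,\varepsilon\ln^8n$ for $i\ge0$. The number of indices with $u_i\le\ln^{-2}n$ is
$$\frac{3\ln n}{4\ln r^*}-O(\ln\ln n).$$
For each such index and each sign, the interval between $\lambda^*\exp(\pm u_i)$ and $\lambda^*\exp(\pm u_{i+1})$ is uncertified by Lemma 8(a). These intervals have disjoint interiors. By Lemma 1, a run makes a call in each of them or makes at least $n$ calls. Finally, $2\cdot3/(4\ln r^*)=c^*$. ■

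### B. A Matching Algorithm

The algorithm first locates $\lambda^*$, using the fact that $\lambda\sqrt{B_\lambda}$ grows like $\lambda^{3/4}$. It then places its calls almost as far apart as Lemma 8 permits.

---

**Algorithm 1** Locate and certify

**Input:** $n\ge3$, $C$ and the solver. **Output:** OPT and a call attaining it.

1. Set $\lambda=n^{-1/3}$. Repeat $\lceil4\ln\ln n\rceil$ times: call $\lambda$ and replace it by $\lambda\bigl(C/(2\lambda\sqrt{B_\lambda})\bigr)^{4/3}$. If a call returns $B_\lambda=0$, go to line 6. Denote the final parameter by $\hat\lambda$.
2. Put $u_0=\sqrt\kappa\,\varepsilon$. Enumerate the central interval $[\hat\lambda\exp(-u_0),\,\hat\lambda\exp(u_0)]$. Let $\hat\Phi$ be the least objective value seen.
3. Put $u_{i+1}=\min(r_iu_i,\,3/2)$ until $3/2$ is reached. Here $r_i=r^*-2/\ln n$ if $\varepsilon\ln^8n\le u_i\le\ln^{-2}n$, and $r_i=6/5$ otherwise.
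4. Call $0$ and all grid points $\hat\lambda\exp(\pm u_i)$. Write $\lambda_\pm=\hat\lambda\exp(\pm3/2)$.
5. Return $\hat\Phi$ if each of the following is at least $\hat\Phi$:
   - $G(\lambda_+)$;
   - $G(0)+C^2/(4\lambda_-)$;
   - the minimum, on each noncentral grid interval, of the chord of $G$ plus $C^2/(4\lambda)$.
6. Otherwise enumerate $[0,\infty]$ and return the best value.

---

*Theorem 2:* Algorithm 1 is an exact method. On a random instance, w.h.p. it makes at most $c^*\ln n+O(\ln\ln n)$ calls, and one of its first $O(\ln\ln n)$ calls attains OPT.

*Proof:* On any instance, $H(\lambda)\ge A_\lambda+C\sqrt{B_\lambda}$. So line 6 is correct by (2), and $H\ge\hat\Phi$ on the central interval. If the test in line 5 succeeds, concavity and monotonicity of $G$ give $H\ge\hat\Phi$ elsewhere. Hence $\hat\Phi=\mathrm{OPT}$.

Now assume the conclusions of Lemmas 7 and 8. In line 1, put $u=\ln(\lambda/\lambda^*)$. The update sends it to
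$$u'=-\tfrac23\bigl(\ln(B_\lambda/B^*)+u/2\bigr).$$
By (9), $m=\max(1,|u|/\varepsilon)$ is replaced by at most $64m^{3/4}$, and the iterates stay in $\Lambda$. Initially $m\le n$. After $k$ steps, $\ln m\le4\ln64+(3/4)^k\ln n$. Therefore $|\ln(\hat\lambda/\lambda^*)|=O(\varepsilon)=o(u_0)$.

The central interval thus contains $\lambda^*$ and, by Lemma 7(ii), at most $\ln\ln n$ breakpoints. Line 2 finds OPT in $O(\ln\ln n)$ calls.

The error $O(\varepsilon)$ in the center changes each large grid ratio by $O(\ln^{-8}n)$ and each other ratio by $o(1)$. By Lemma 8(a) and (b), every noncentral grid interval is certified. Also $G(0)\ge0$, and
$$G(\lambda_+)\sim2\exp(3/4)\,\gamma\sqrt{\lambda^*},\qquad\frac{C^2}{4\lambda_-}\sim\exp(3/2)\,\gamma\sqrt{\lambda^*}.$$
Both exceed OPT by (11), so the test succeeds.

Each side of the grid has at most $3\ln n/(4\ln r^*)+O(1)$ steps of large ratio and $O(\ln\ln n)$ other steps. This gives the stated count. ■

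### C. Comparison with the Two-Stage Algorithm

*Theorem 3:* On a random instance, w.h.p. the first stage of [1] makes $\frac38\log_2n+O(\ln\ln n)$ calls, and the two stages together make at least $n^{3/4}$ calls.

The assignment $\tilde\pi$ at which the first stage stops satisfies $\Phi(\tilde\pi)/\mathrm{OPT}\to2^{5/3}/3\approx1.058$ in probability. Its relative payoff error has order $n^{-2/3}$, in the sense that $n^{2/3}$ times this error is bounded away from zero and infinity in probability.

*Proof:* The iterates (1) are nondecreasing. The solution at $\lambda=0$ is independent of $\beta$, so w.h.p. $n/3\le B_0\le n$ and $\lambda_1=\Theta(n^{-1/2})$. By Lemma 7(i), the update maps $n^{-0.1}$ below itself. By monotonicity, all iterates from $\lambda_1$ on lie in $\Lambda$. Thus Lemma 7 applies at $\tilde\lambda$ with $c=C$, and $\tilde\lambda\sim C^{4/3}\gamma^{-2/3}=n^{-1/3+o(1)}$.

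Put $d_k=\ln(\tilde\lambda/\lambda_k)$. Then $d_1\sim\frac16\ln n$, and (9) gives
$$d_{k+1}=\tfrac12\ln(B_{\lambda_k}/B_{\tilde\lambda})=\tfrac14d_k+O\bigl(\varepsilon+\varepsilon^{1/4}d_k^{3/4}\bigr).$$
There are three phases.

- While $d_k\ge\varepsilon\ln^8n$, the contraction factor is $\frac14(1+O(\ln^{-2}n))$. This lasts $\frac34\log_4n+O(\ln\ln n)$ steps.
- After that, the factor is at most $1/2$ while $d_k\ge\sqrt\kappa\,\varepsilon$. This lasts $O(\ln\ln n)$ steps.
- Every later step passes a breakpoint or reaches the fixed point. By Lemma 7(ii), there are $O(\ln\ln n)$ such steps.

This proves the count for the first stage. The complete algorithm obtains every risk-averse solution on $[0,\tilde\lambda]$, so Lemma 7(iii) gives at least $n^{3/4}$ calls.

At the fixed point, $\Phi(\tilde\pi)=A_{\tilde\lambda}+\tilde\lambda B_{\tilde\lambda}\sim2\gamma\tilde\lambda^{1/2}$. Since $\tilde\lambda/\lambda^*\to2^{4/3}$, (11) gives the ratio $2^{5/3}/3$. The relative payoff error is therefore
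$$\frac{\Phi(\tilde\pi)-\mathrm{OPT}}{n-\mathrm{OPT}}\sim(2^{5/3}-3)\,\frac{(C\gamma/2)^{2/3}}{n}.$$
The last claim follows because $\gamma\ge\sqrt n/5$ w.h.p. and $\mathbb E\gamma=O(\sqrt n)$. ■

## V. CONCLUSION

For uniformly random means and variances, the least number of risk-averse calls made by an exact method is w.h.p. $c^*\ln n+O(\ln\ln n)$. The analysis also gives an asymptotic reason for the accuracy observed in [1]. The first stage overshoots the optimal multiplier by a factor $2^{4/3}$, but this affects only a term of order $n^{1/3}$ in a payoff of order $n$.

The results are asymptotic, and their error terms are too large to predict call counts for the sizes $n\le100$ tested in [1]. The lower bound concerns methods that see only the totals returned by the solver. It remains open whether inspecting the returned assignments can shorten a certificate.

## REFERENCES

[1] F. Yang and N. Chakraborty, "Algorithm for optimal chance constrained linear assignment," in *IEEE International Conference on Robotics and Automation*, 2017.

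[2] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic shortest paths via quasi-convex maximization," in *ESA*, 2006, pp. 552–563.

[3] E. Nikolova, "Approximation algorithms for reliable stochastic combinatorial optimization," in *APPROX*, 2010, pp. 338–351.

[4] H. Ishii, S. Shiode, T. Nishida, and Y. Namasuya, "Stochastic spanning tree problem," *Discrete Applied Mathematics*, vol. 3, pp. 263–273, 1981.

[5] M. J. Eisner and D. G. Severance, "Mathematical techniques for efficient record segmentation in large shared databases," *Journal of the ACM*, vol. 23, 1976.

[6] S. Lim, H. Balakrishnan, D. Gifford, S. Madden, and D. Rus, "Stochastic motion planning and applications to traffic," *International Journal of Robotics Research*, vol. 30, 2011.

[7] P. J. Carstensen, "The complexity of some problems in parametric linear and combinatorial programming," Ph.D. dissertation, University of Michigan, 1983.

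[8] R. Beier, H. Röglin, and B. Vöcking, "The smoothed number of Pareto optimal solutions in bicriteria integer optimization," in *IPCO*, 2007, pp. 53–67.

[9] A. E. Black and F. Criado, "Random shadows of fixed polytopes," arXiv:2406.06936, 2024.

[10] S. Caracciolo, G. Sicuro, and A. Sportiello, "Spanning trees in the assignment problem: two theorems and two conjectures," arXiv:2608.22308, 2026.

[11] G. Mordant, "A central limit theorem for the random assignment problem," arXiv:2608.05123, 2026.

[12] I. D'Ambrosio, "Exact asymmetric TSP in polynomial expected time," arXiv:2612.33861, 2026.

[13] J. Houdayer and O. C. Martin, "Droplet phenomenology and mean field in a frustrated disordered system," *Physical Review Letters*, vol. 81, 1998.

[14] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, vol. 81, 1995.

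[15] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[16] A. C. Yao and F. F. Yao, "The complexity of searching an ordered random table," in *FOCS*, 1976.

[17] D. W. Walkup, "On the expected value of a random assignment problem," *SIAM Journal on Computing*, vol. 8, pp. 440–442, 1979.
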